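# Approaching Common Knowledge in a Network with Smooth Random Delays: A $t^{3/2}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Halpern and Moses showed that uncertain start times and message delays prevent new facts from becoming common knowledge. We determine how quickly a probabilistic version of their system can approach common knowledge. We consider a fixed strongly connected network with drift-free clocks, slightly uncertain start times, and independent bounded delays of finite Fisher information. Each link carries at most $t$ messages by time $t$. For a group of $m$ processors and $1/m<p<1$, we count the levels of "everyone believes with probability at least $p$" that hold of a new fact. With probability tending to one, no protocol attains more than $O(t^{3/2})$ levels by time $t$. A single deterministic protocol attains this order for facts guaranteed by the initial states. The leading constants of the two bounds agree on every network when $p$ is close enough to 1. For pairs of processors, and for groups equidistant in effective resistance, they agree for all $1/m<p<1$.

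## 1 Introduction

Processors that act together rely on what they know about one another's knowledge. The strongest such state is common knowledge: everyone knows a fact, everyone knows that everyone knows it, and so on. The central theorem of Halpern and Moses [HM90, Theorem 8 and Proposition 15] is that no fact becomes common knowledge when start times and delivery times are uncertain, however slightly.

A designer faced with this theorem may make two concessions. One is to accept many levels of nesting in place of infinitely many. The other is to accept belief with probability at least $p$ in place of knowledge [MS89, FH94]. It is then natural to ask how many levels the best protocol can deliver in a given time.

Earlier work considers the two concessions separately. Halpern and Moses compute the time taken by each level of knowledge after a single message; see also [FHMV99]. Ben-Zvi and Moses [BM14] identify the communication patterns behind nested knowledge when there is a global clock. Levels of knowledge in synchronous rounds with lost messages are studied in [VL96, KLR26].

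On the probabilistic side, Morris [Mor95, Mor14] and Morris and Shin [MS97] show that unsynchronized clocks obstruct even approximate common knowledge. Steiner and Stewart [SS11] show that randomly delayed messages can destroy common learning. The qualitative impossibility of common $p$-belief is due to this line of work, and the threshold $p=1/m$ is familiar from it and from [KM97]. Gonczarowski and Moses [GM24] avoid the impossibility by changing the definition of common knowledge. We keep the usual definition, in which all levels refer to the same instant.

We give what is, to our knowledge, the first growth rate for this hierarchy that is optimal over all protocols. Suppose that delays are independent, bounded and of finite Fisher information, and that messages are sent at a bounded average rate. For $1/m<p<1$, the best attainable depth at time $t$ lies asymptotically between
$$\frac{2t^{3/2}}{3\lambda^+}\qquad\text{and}\qquad\frac{2t^{3/2}}{3\lambda^-}.$$
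The constants $0<\lambda^-\le\lambda^+$ are determined by the Gaussian free field of the network. They coincide for pairs and for equidistant groups, and they coincide for every group once $p$ is close enough to 1.

In this model the result strengthens the theorem of Halpern and Moses in three ways. It replaces "not infinitely many levels" by a rate, it applies to belief as well as knowledge, and for belief it comes with a matching protocol. Our statements hold almost surely or in probability, whereas theirs holds in every run and needs no distribution.

The paper is organized as follows. Section 2 discusses two processors informally. Sections 3 and 4 define the system and its states of belief, and Section 5 states the results. Section 6 proves the bound for all protocols, and Section 7 gives the matching protocol. Section 8 contains concluding remarks. The statistical and Gaussian arguments are in the appendices.

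## 2 R2 and D2 revisited

This section is motivation only. In the R2–D2 example of [HM90], the delay of one message is uncertain by $\epsilon$, and each further level of "R2 knows that D2 knows" takes another $\epsilon$ time units. Depth grows linearly.

Suppose instead that R2 and D2 keep exchanging timestamped messages, whose delays have Fisher information $I$. By time $t$ they can estimate the difference between their clocks with standard deviation about $1/\sqrt{2It}$. Let $\Phi$ be the standard normal distribution function. If R2 waits $\Phi^{-1}(p)/\sqrt{2It}$ beyond the estimated moment at which D2 reaches a level, then R2 believes with probability $p$ that D2 has reached it. This suggests a depth of
$$\int_0^t\frac{\sqrt{2Is}}{\Phi^{-1}(p)}\,ds=\frac{2\sqrt{2I}}{3\Phi^{-1}(p)}\,t^{3/2}.$$

The formula turns out to be correct, but there are two obstacles to proving it. First, less information can produce more belief. An impossibility proof must therefore cover protocols that hide information or release it at chosen moments. Second, the processors never have identical information, since the arrival times of the latest messages are private. Doubt that begins in a rare run can spread through many levels, as in Rubinstein's electronic mail game [Rub89].

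## 3 A probabilistic model of a distributed system

The processors $1,\dots,n$ are the vertices of a strongly connected simple directed graph, whose edges are called *links*. We fix a group $G$ of $m\ge2$ processors and constants $0<\Delta<L<H$.

Processor $i$ wakes up at a time $\theta_i$ that is uniform on $[0,\Delta]$. At time $t\ge\theta_i$ its clock reads $t-\theta_i$. The vector $\xi$ of initial states has an arbitrary distribution, so it may contain inputs, private coins and correlated coins.

The $h$th message on link $\ell$ has delay $D_{\ell,h}$, with a density $f_\ell$ that vanishes outside $[L,H]$. We assume that $\sqrt{f_\ell}$ is absolutely continuous on $\mathbb R$ and that the Fisher information
$$I_\ell=4\int\big((\sqrt{f_\ell})'\big)^2$$
is finite. For example, $f_\ell(y)$ may be proportional to $(y-L)^2(H-y)^2$ on $[L,H]$. The start times, the delays and $\xi$ are mutually independent.

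A processor's *history* at clock time $s$ consists of $s$, its initial state, and the messages it has received up to and including $s$, with their links and clock times of arrival. Let $\mathcal F_i(s)$ be the $\sigma$-field generated by this history. All $\sigma$-fields are completed by the null sets. States and messages take values in standard Borel spaces.

A *protocol* specifies, measurably and on the basis of the history, when a processor sends messages and what they contain. We impose one restriction: **the $h$th message on a link is not sent before the sender's clock reads $h$.** Other rates can be treated by changing the unit of time. Message size and computation are unrestricted.

For a link $\ell=(a,b)$, define the *apparent delay*
$$Y_{\ell,h}=D_{\ell,h}+\theta_a-\theta_b .$$
This is the receiver's clock reading at arrival minus the sender's at departure. Let $\mathcal G_N$ be generated by $\xi$ and all $Y_{\ell,h}$ with $h\le N$.

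**Lemma 1:** Under every protocol:

- (a) Processor $i$ receives at most $ns$ messages by clock time $s$, and $\mathcal F_i(s)\subseteq\mathcal G_N$ for $s\le N$.
- (b) If $u<v$, every $\mathcal F_i(v)$-measurable variable agrees almost surely with an $\mathcal F_i(u)$-measurable one on the event that $i$ receives nothing in $(u,v]$.
- (c) The filtration $\mathcal F_i$ is right-continuous.

**Proof:** Apparent delays are at least $L-\Delta>0$. All histories, as functions of clock time, can therefore be computed from $\xi$ and the apparent delays, one short interval after another. The $h$th message on a link arrives after clock time $h$. This proves (a).

On the event in (b), the history at $v$ is the history at $u$ with its clock advanced. For (c), apply (b) with $v\downarrow u$. The events in question increase to the whole space. ∎

We next describe what $\mathcal G_N$ reveals about the start times. Let $X$ be the centered Gaussian vector with $X_1=0$ and density proportional to $e^{-Q(x)/2}$, where
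$$Q(x)=\sum_{\ell=(a,b)}I_\ell\,(x_a-x_b)^2 .$$
This is the *Gaussian free field* of the electrical network in which link $\ell$ has conductance $I_\ell$. The variance $R_{ij}$ of $X_i-X_j$ is the effective resistance between $i$ and $j$. Effective resistance and Fisher information are established tools in clock synchronization [KEES03, FK15].

**Lemma 2:** There are $\mathcal G_N$-measurable vectors $\hat\theta^N$ and variables $\varepsilon_N\in[0,1]$, with $\mathbb E\varepsilon_N\to0$, for which the following holds. Put
$$X^N_i=\sqrt N\,(\theta_i-\theta_1-\hat\theta^N_i).$$
Given $\mathcal G_N$, the law of $X^N$ differs from that of $X$ by at most $\varepsilon_N$ on every Borel set.

This is a consequence of the Bernstein–von Mises theorem; see Appendix A.

## 4 A hierarchy of states of belief

A *fact* is a measurable set of points, where a point is a pair consisting of a run and a time. Statements about facts are understood to hold outside a null set of runs.

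The *credence* of processor $i$ in a fact $\psi$ at clock time $s$ is
$$Z(s)=\Pr\big(\psi\text{ holds at time }\theta_i+s\mid\mathcal F_i(s)\big).$$
To define it for all $s$ at once we take the optional projection [DM82, VI.43 and VI.47]. This version is unique up to a null set of runs and is monotone in $\psi$. It satisfies the displayed equation at every stopping time, on the event that the stopping time is finite. It is right-continuous whenever the indicator of $\psi$ is right-continuous in time. Before waking, $i$ has credence $\mathbb E\int_0^{\theta_i}1_\psi\,dt\,/\,\mathbb E\theta_i$.

The fact $E_p\psi$ holds when every member of $G$ has credence at least $p$ in $\psi$. Put $E_p^0\varphi=\varphi$ and $E_p^{k+1}\varphi=E_pE_p^k\varphi$. As in [MS89], $\varphi$ is *common $p$-belief* when $E_p^k\varphi$ holds for all $k\ge1$. We define
$$\operatorname{depth}(t)=\sup\{k\ge1:\ E_p^k\varphi\text{ holds at time }t\},$$
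with value 0 if the set is empty.

Consider any knowledge interpretation in the sense of [HM90] that is *measurable*, meaning that knowing a given fact is a measurable property of the history. Since only true facts are known, a known fact has credence 1. Hence $k$ levels of "everyone knows" imply $E_p^k\varphi$.

Some facts are common knowledge from the outset, and others can never be learned. The next two definitions exclude these cases.

- A fact $\varphi$ is *new* (at confidence $p$) if, for some $k_0\ge0$, the fact $E_p^{k_0}\varphi$ never holds before all members of $G$ have woken up. An example is the fact that a given message has been received.
- Let $A$ be an event determined by $\xi$. We say that $A$ *guarantees* $\varphi$ if, for some constant $t_0$, the fact $\varphi$ holds at all times $t\ge t_0$ in the runs of $A$.

For instance, "everyone is awake and processor 1 has input 1" is new, and it is guaranteed by the event that processor 1 has input 1.

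## 5 The cost of a level

Suppose that each $j\in G$ acts at time $X_j+x_j$, where $x_j$ is a deliberate correction. The probability that everyone has acted $d$ time units after $i$ does is
$$g_i(x,d)=\Pr\Big(X_i+x_i+d\ \ge\ \max_{j\in G}(X_j+x_j)\Big).$$
With $x$ ranging over $\mathbb R^G$ and $\mu$ over probability vectors on $G$, let
$$\pi(d)=\sup_x\min_{i\in G}g_i(x,d),\qquad \bar\pi(d)=\inf_\mu\sup_x\sum_{i\in G}\mu_ig_i(x,d),$$
$$\lambda^+=\inf\{d\ge0:\pi(d)\ge p\},\qquad \lambda^-=\inf\{d\ge0:\bar\pi(d)\ge p\}.$$
Both functions are nondecreasing. Since $\pi\le\bar\pi$, we have $\lambda^-\le\lambda^+$.

The supremum defining $\pi$ is attained, because $g_i$ is continuous and depends only on differences of coordinates, and $\min_ig_i\to0$ as $\max x-\min x\to\infty$. Also, $g_i$ is strictly increasing in $d$. Thus for every $d>\lambda^+$, some $x$ satisfies $\min_ig_i(x,d)>p$.

Write $\sigma^2=\max_{i,j\in G}R_{ij}$ and $W=\mathbb E\max_{j\in G}X_j$. We prove the following in Appendix B.

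**Proposition 3:** Let $0<p<1$.

- (a) If $p>1/m$ then $\lambda^->0$. If $p\le1/m$ then $\lambda^+=0$.
- (b) We have $\lambda^-\ge\sigma\Phi^{-1}(p)$ and
$$W-3\sigma\sqrt{2\ln(3/p)}\ \le\ \lambda^-\le\lambda^+\ \le\ W+\sigma\sqrt{2\ln(1/(1-p))}.$$
- (c) Suppose that $p>1/m$ and that $G$ is *equidistant*: $R_{ij}=R$ for all distinct $i,j\in G$. Then $\lambda^-=\lambda^+=z\sqrt{R/2}$, where $\int\Phi(u+z)^{m-1}d\Phi(u)=p$. For $m=2$ this value is $\sqrt R\,\Phi^{-1}(p)$.
- (d) For every network and group there is $p_0<1$ such that $\lambda^-=\lambda^+$ for all $p>p_0$.

We can now state the main result.

**Theorem 4:** In the model of Section 3:

- (a) Let $1/m<p<1$ and $c>2/(3\lambda^-)$. For every protocol and every new fact,
$$\lim_{t\to\infty}\Pr\Big(\sup_{s\le t}\operatorname{depth}(s)\ge ct^{3/2}\Big)=0 .$$
- (b) There is a deterministic protocol, depending only on $n$ and $H+\Delta$, with the following property. Let $0<p<1$ and $0<c<2/(3\lambda^+)$, where $2/0=\infty$. For every fact guaranteed by an event $A$,
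$$\lim_{t\to\infty}\Pr\big(A\text{ and }\operatorname{depth}(t)<ct^{3/2}\big)=0 .$$

In cases (c) and (d) of Proposition 3, the optimal depth is therefore $(2/(3\lambda^+)+o(1))\,t^{3/2}$. By Proposition 3(a), no bound of order $t^{3/2}$ holds when $p\le1/m$.

**Corollary 5:** Let $\varphi$ be new at a confidence $p\in(1/m,1)$. Under every protocol, almost surely $\varphi$ never becomes common $p$-belief. Under every measurable knowledge interpretation, the number of levels of knowledge of $\varphi$ attained by time $t$ is $o(t^{3/2})$ in probability.

**Proof:** Common $p$-belief by a fixed time, with positive probability, would contradict Theorem 4(a). For the second claim, $\varphi$ remains new when $p$ increases, and $\lambda^-\ge\sigma\Phi^{-1}(p)\to\infty$ as $p\to1$. ∎

The constant also has a combinatorial meaning. Suppose that $G$ contains all processors and that the links are the two directions of the edges of a graph with $e$ edges. Suppose also that all links have Fisher information $I$. Ding, Lee and Peres [DLP12] show that the cover time $t_{\rm cov}$ of random walk on the graph is within universal factors of $eIW^2$. Considering two processors gives $W\ge\sigma/\sqrt{2\pi}$. Hence, for fixed $p>1/2$, Proposition 3(b) makes both $\lambda^-$ and $\lambda^+$ comparable to $W$. The optimal coefficient of $t^{3/2}$ is then $\sqrt{eI/t_{\rm cov}}$, up to factors depending only on $p$.

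## 6 What no protocol can attain

In this section we prove Theorem 4(a). We first reduce the hierarchy to a sequence of stopping times.

For $i\in G$ put $T_i^0=0$. Given the times $T_j^k$, let
$$M^k=\max_{j\in G}(\theta_j+T^k_j).$$
Let $T_i^{k+1}$ be the infimum of the clock times at which $i$ has credence at least $p$ in the fact "the current time is at least $M^k$". The infimum of the empty set is $\infty$. Let $S_i^k$ be the event $M^{k-1}\le\theta_i+T_i^k$.

**Lemma 6:** The $T_i^k$ are stopping times of $\mathcal F_i$ and are nondecreasing in $k$. For $k\ge1$,
$$\Pr(S_i^k\mid\mathcal F_i(T_i^k))\ge p\quad\text{on }\{T_i^k<\infty\}.\tag{1}$$
If $\varphi$ is new, with $k_0$ as in the definition, then $E_p^{k_0+k}\varphi$ fails before time $M^k$.

**Proof:** The credences in question are adapted and right-continuous. Their hitting times of $[p,1]$ are thus stopping times at which the credence is at least $p$. This gives (1).

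Clearly $T_i^1\ge T_i^0$. If $T_j^k\ge T_j^{k-1}$ for all $j$, then $M^k\ge M^{k-1}$, and monotonicity of credence gives $T_i^{k+1}\ge T_i^k$.

The last claim holds for $k=0$ by definition. Assume it for $k$. Since $M^k\ge\theta_i$, a sleeping member $i$ has credence 0 in $E_p^{k_0+k}\varphi$. If $i$ is awake and has credence at least $p$ in it, then its clock reads at least $T_i^{k+1}$. This proves the claim for $k+1$. ∎

The idea now is to let the processors race against a schedule that is slightly too fast. A processor that gains on the schedule must usually be right in thinking that the others have kept up. The clocks are not accurate enough for all of them to be right that often.

Fix $0<d<\lambda^-$ and $\epsilon>0$ such that $c>\frac2{3d}(1+3\epsilon)^{3/2}$. Since $\bar\pi(d)<p$, there is a probability vector $\mu$ with
$$q:=\sup_x\sum_i\mu_ig_i(x,d)<p .$$
Fix an integer $B\ge2$, and let $t$ be large. Constants in $O(\cdot)$ may depend on everything except $t$.

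*Block* $b\ge1$ consists of the levels $k$ with $(b-1)B<k\le bB$. Starting from $\tau_0=0$, define
$$N_b=\lceil\tau_{(b-1)B}+\epsilon t\rceil,\qquad a_b=d/\sqrt{N_b},\qquad \tau_k=\tau_{k-1}+a_b\quad(k\text{ in block }b).$$
Let $K$ be the first multiple of $B$ with $\tau_K\ge(1+\epsilon)t$. We consider only levels up to $K$. All the $a_b$ are of order $t^{-1/2}$. Thus, for large $t$, we have $\tau_{bB}\le N_b$ and $\tau_K\le(1+\epsilon)t+1$. Moreover,
$$K=\sum_bBa_b\frac{\sqrt{N_b}}d\le\frac1d\int_0^{\tau_K}\sqrt{s+\epsilon t+1}\,ds\le\frac2{3d}\big((1+3\epsilon)t\big)^{3/2}.\tag{2}$$

Define the *lead* of processor $i$ by
$$\Lambda_i^k=\max_{0\le h\le k}(\tau_h-T_i^h).$$
It starts at 0. Since $T_i^k$ is nondecreasing, it grows by at most $a_b$ at each level of block $b$.

Call $k$ a *record* of $i$ if $\Lambda_i^k>\Lambda_i^{k-1}$. If $k$ is the last record of $i$ in block $b$, put $w_i^k=\Lambda_i^{bB}-\Lambda_i^{(b-1)B}$. Otherwise put $w_i^k=0$. Then $\sum_kw_i^k=\Lambda_i^K$.

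We would like to multiply (1) by $w_i^k$, but at time $T_i^k$ the processor may not know whether this record is the last in its block. The next lemma shows that this hardly matters, because there are far fewer messages than levels.

**Lemma 7:** For every $i\in G$,
$$\sum_{k\le K}\mathbb E\big[w_i^k1_{S_i^k}\big]\ge p\,\mathbb E\Lambda_i^K-O(\sqrt t).$$

**Proof:** We omit the subscript $i$. If $k$ ends a block, then $w^k$ is a function of $T^0,\dots,T^k$, and we put $\bar w^k=w^k$. Call the other levels *inner*. An inner record $k$ is the last record of block $b$ exactly when
$$T^h\ge T^k+(h-k)a_b\quad\text{for all }k<h\le bB.\tag{3}$$

Let $\alpha=\min_ba_b$ and $\beta=B\max_ba_b$. For each multiple $u$ of $\beta$ in $[0,\tau_K]$, consider the vector
$$V_u=\big(w^k\,1\{u\le T^k<u+\beta\}\big)_{k\text{ inner}}.$$
By (3), it is $\mathcal F_i(u+2\beta)$-measurable. Again by (3), the times $T^k$ of its nonzero entries are at least $\alpha$ apart. So its entries are nonnegative and sum to at most $\beta(1+\beta/\alpha)=O(t^{-1/2})$.

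By Lemma 1(b), some $\mathcal F_i(u)$-measurable vector $\bar V_u$ equals $V_u$ whenever nothing arrives in $(u,u+2\beta]$. We may assume that $\bar V_u$ obeys the same bounds, by setting it to zero where it does not. For inner $k$ put
$$\bar w^k=\sum_u(\bar V_u)_k\,1\{u\le T^k<u+\beta\}.$$
Every $\bar w^k$ is bounded, nonnegative and $\mathcal F_i(T^k)$-measurable, and it vanishes when $T^k=\infty$. Hence (1) gives $\mathbb E[\bar w^k(1_{S^k}-p)]\ge0$.

If $w^k>0$ then $T^k<\tau_k$, so the vectors $V_u$ account for all the inner weights. Only $O(t)$ messages arrive by clock time $\tau_K+2\beta$, and each lies in at most two of the intervals $(u,u+2\beta]$. Therefore
$$\sum_k|w^k-\bar w^k|\le\sum_u\|V_u-\bar V_u\|_1=O(\sqrt t),$$
and the lemma follows. ∎

We now bound the same sum from above. For $y\in\mathbb R^n$ put
$$\Gamma_b(y)=\max_{j\in G}\big(y_j-\Lambda_j^{(b-1)B}\big)-\max_{j\in G}\big(y_j-\Lambda_j^{bB}\big).$$
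Let $C_0=1+4\,\mathbb E\|X\|_\infty/d$. This constant does not depend on $B$.

**Lemma 8:** For every block $b$,
$$\sum_i\mu_i\sum_{k\text{ in block }b}\mathbb E\big[w_i^k1_{S_i^k}\big]\le q\,\mathbb E\Gamma_b(\theta)+a_b\big(C_0+3B\,\mathbb E\varepsilon_{N_b}\big).$$

**Proof:** Write $N=N_b$, $a=a_b$, $\Gamma=\Gamma_b(\theta)$ and $\hat\Gamma=\Gamma_b(\hat\theta^N)$. Let $U_i$ be the event that
$$\theta_j-\Lambda_j^{bB}\le\theta_i-\Lambda_i^{bB}+a\quad\text{for all }j\in G .$$
Suppose that $w_i^k>0$ and $S_i^k$ holds, for some $k$ in the block. Then $\Lambda_i^{bB}=\tau_k-T_i^k$. For every $j\in G$,
$$\theta_j-\Lambda_j^{bB}\le\theta_j+T_j^{k-1}-\tau_{k-1}\le\theta_i+T_i^k-\tau_k+a=\theta_i-\Lambda_i^{bB}+a .$$
So $U_i$ holds. It follows that
$$w_i^k=\big(\theta_i-\Lambda_i^{(b-1)B}\big)-\big(\theta_i-\Lambda_i^{bB}\big)\le\Gamma+a .$$
At most one weight of $i$ in the block is nonzero. The left side of the lemma is thus at most
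$$a+\mathbb E|\Gamma-\hat\Gamma|+\mathbb E\Big[\hat\Gamma\sum_i\mu_i1_{U_i}\Big].\tag{4}$$

The leads up to level $bB$ are functions of the variables $\min(T_j^h,\tau_h)$ with $\tau_h\le N$. By Lemma 1(a) they are $\mathcal G_N$-measurable. Hence so are $\hat\Gamma$ and the numbers $x_j=\sqrt N(\hat\theta_j^N-\Lambda_j^{bB})$. The event $U_i$ says that $X_i^N+x_i+d\ge\max_{j\in G}(X_j^N+x_j)$. Lemma 2 therefore gives
$$\sum_i\mu_i\Pr(U_i\mid\mathcal G_N)\le q+\varepsilon_N .$$
The function $\Gamma_b$ takes values in $[0,Ba]$, so (4) is at most
$$q\,\mathbb E\Gamma+a+2\,\mathbb E|\Gamma-\hat\Gamma|+Ba\,\mathbb E\varepsilon_N .$$

Finally, $\Gamma_b$ is 2-Lipschitz in the maximum norm and is unchanged when a constant is added to all coordinates. Thus $|\Gamma-\hat\Gamma|\le a\min(B,2\|X^N\|_\infty/d)$. By Lemma 2, its expectation is at most $a(2\,\mathbb E\|X\|_\infty/d+B\,\mathbb E\varepsilon_N)$. ∎

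**Proof of Theorem 4(a):** Let $\Lambda=\min_{j\in G}\Lambda_j^K$. The sum of the $\Gamma_b(\theta)$ telescopes and is at most $\Delta+\Lambda$. Also $\sum_ba_b=\tau_K/B$, and every $N_b$ is at least $\epsilon t$. Lemmas 2, 7 and 8 give
$$(p-q)\,\mathbb E\Lambda\le C_0(1+\epsilon)t/B+o(t).$$

Suppose that the depth reaches $ct^{3/2}$ by time $t$. For large $t$, (2) and Lemma 6 imply $M^K\le t$, and hence $\Lambda\ge\tau_K-t\ge\epsilon t$. By Markov's inequality,
$$\limsup_{t\to\infty}\Pr\Big(\sup_{s\le t}\operatorname{depth}(s)\ge ct^{3/2}\Big)\le\frac{C_0(1+\epsilon)}{\epsilon(p-q)B}.$$
The left side does not depend on $B$, so it is zero. ∎

## 7 Attaining the rate

A chain of messages completed by time $t$ has length at most $t/L$. Nearly all of the $t^{3/2}$ levels must therefore be gained by waiting. Our protocol alternates short exchanges with long silences.

Put $H'=H+\Delta$. There is an *epoch* for every integer $j>n(1+H')$, in which each processor acts as follows.

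> At clock time $j^2$, send enough messages on each outgoing link to bring its total to $N_j=j^2-n$. At each clock time $j^2+hH'$, for $h=1,\dots,n-1$, send one further message, called a *report*, on each outgoing link. Every message carries its serial number and the sender's entire history.

(The symbol $N_j$ has this meaning throughout the present section.) The protocol respects the restriction on sending times.

The first $N_j$ messages on every link arrive by clock time $j^2+H'$. Each round of reports then carries their apparent delays one link further. So $\mathcal G_{N_j}\subseteq\mathcal F_i(s)$ for $s\ge j^2+nH'$. If also $s\le(j+1)^2$, then $\mathcal F_i(s)$ is generated by $\mathcal G_{N_j}$ and the apparent delays of a fixed set of reports of epoch $j$.

We call the interval $[j^2+nH',(j+1)^2+nH')$ of clock times *period $j$*. Let $r$ be the total number of reports in an epoch.

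Everything that follows belongs to the analysis and does not affect the protocol. Choose $d>\lambda^+$ and $\epsilon>0$ with $c<(1-\epsilon)\frac2{3d}$. Choose $x$ with $g:=\min_ig_i(x,d)>p$. Let $\kappa\in(0,1/2)$ be small enough that
$$\Big(\frac{1-\kappa}{1+\kappa}\Big)^r(g-\kappa)\ge p+2\kappa Hr.\tag{5}$$
The densities are uniformly continuous. So there is $\delta>0$ such that $|f_\ell(y)-f_\ell(y')|\le\kappa^2$ whenever $|y-y'|\le\delta$.

The main concern is that the private arrival time of a report might change a processor's beliefs. We control this by using bounded delays to confine the clock offsets with certainty. Let $[L_\ell,H_\ell]$ be the smallest interval supporting $f_\ell$. For $\ell=(a,b)$, the offset $o_\ell=\theta_a-\theta_b$ lies in the interval
$$\Big[\max_{h\le N_j}Y_{\ell,h}-H_\ell,\ \ \min_{h\le N_j}Y_{\ell,h}-L_\ell\Big].\tag{6}$$
The length of this interval tends to zero almost surely. Let $\hat o_{\ell,j}$ be its right endpoint.

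- Epoch $j$ is *good* if $\varepsilon_{N_j}\le\kappa$ and all the intervals (6) have length at most $\delta$. This event is in $\mathcal G_{N_j}$, and its probability tends to 1.
- A report of epoch $j$ on link $\ell$, with apparent delay $Y$, is *regular* if $f_\ell(Y-\hat o_{\ell,j})\ge\kappa$.
- An epoch is *successful* if it is good and all its reports are regular.
- At a clock time in period $j$, processor $i$ *trusts* epoch $j$ if the epoch is good and the history of $i$ records the apparent delay of no irregular report of that epoch.

In a good epoch, the true delay $D$ of an irregular report satisfies $f_\ell(D)<2\kappa$. Since $\Pr(f_\ell(D)<2\kappa)\le2\kappa H$, we get
$$\Pr(\text{epoch }j\text{ is unsuccessful})\le2\kappa Hr+o(1).\tag{7}$$

**Lemma 9:** Let $i\in G$ and let $s$ lie in period $j$. On the event that $i$ trusts epoch $j$ at $s$:

- (a) $\Pr(\text{epoch }j\text{ is unsuccessful}\mid\mathcal F_i(s))\le2\kappa Hr$.
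- (b) If $s<(j+1)^2$, then with $N=N_j$,
$$\Pr\Big(X_i^N+x_i+d\ge\max_{l\in G}(X_l^N+x_l)\ \Big|\ \mathcal F_i(s)\Big)\ge p+2\kappa Hr .$$

**Proof:** (a) Fix a report of epoch $j$ on link $\ell$, with delay $D$. Let $U$ be the event that its apparent delay is not recorded in the history of $i$ at $s$.

Whatever the value of $D$, the report arrives after its recipient has sent the reports of the same round. It arrives no later than the recipient's next sending time, and no later than the start of the recipient's period $j$. All sending times are fixed in advance. Changing $D$ alone therefore changes neither the truth of $U$ nor, when $U$ holds, the history of $i$ at $s$.

It follows that $U\cap F$ is independent of $D$ for every $F\in\mathcal F_i(s)$. Hence
$$\Pr\big(U\text{ and }f_\ell(D)<2\kappa\mid\mathcal F_i(s)\big)\le2\kappa H .$$
A trusted epoch can be unsuccessful only because of an unrecorded irregular report. Summing over the $r$ reports proves (a).

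(b) Given $\mathcal G_N$, the event has probability at least $g-\kappa$ by Lemma 2. Passing to $\mathcal F_i(s)$ reweights the conditional law of $\theta$ by at most $r$ factors $f_\ell(Y-o_\ell)$, one for each recorded report. These reports are regular, and the conditional law is carried by offsets in the intervals (6). Each factor therefore lies between $1-\kappa$ and $1+\kappa$ times the constant $f_\ell(Y-\hat o_{\ell,j})$. Bayes' rule and (5) complete the proof. ∎

We now assign to each processor a count, which will be a lower bound on its level. In a good epoch $j$, define the *ticks* of $i\in G$ to be the clock times
$$j^2+C_1-\hat\theta_i^{N_j}+\frac{x_i+hd}{\sqrt{N_j}},\qquad h=1,\dots,K_j,$$
where
$$C_1=nH'+2\Delta+1,\qquad K_j=\big\lfloor(2j+1-2C_1)\sqrt{N_j}/d\big\rfloor .$$
The real time of tick $h$ is
$$\theta_1+j^2+C_1+\big(X_i^{N_j}+x_i+hd\big)/\sqrt{N_j}.\tag{8}$$

Choose $C$ with $\Pr(\|X\|_\infty\le C)\ge1/2$. In a good epoch, $\|X^{N_j}\|_\infty\le C$ has positive conditional probability given $\mathcal G_{N_j}$. Hence $|\hat\theta_i^{N_j}|\le\Delta+C/\sqrt{N_j}$. So there is $j_0$ such that all ticks of every good epoch $j\ge j_0$ lie in
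$$\big(j^2+nH'+\Delta,\ (j+1)^2-\Delta\big).\tag{9}$$
We also take $j_0$ so large that $K_j\ge1$ for $j\ge j_0$ and $j_0^2\ge t_0$. Here $t_0$ is the time from which $A$ guarantees $\varphi$.

Let $P_j$ be the sum of $K_{j'}$ over the successful epochs with $j_0\le j'<j$. It is $\mathcal G_{N_j}$-measurable. The *count* of $i$ is 0 before period $j_0$. In period $j\ge j_0$ it is $P_j$ if $i$ does not currently trust epoch $j$. If $i$ does trust the epoch, its count is $P_j$ plus the number of ticks of that epoch it has reached. The count is determined by the history of $i$ and is a right-continuous step function of time.

**Lemma 10:** Fix $i\in G$ and a clock time $s$, and let $k$ be the count of $i$ at $s$. Given $\mathcal F_i(s)$, with probability at least $p$ every member of $G$ has count at least $k-1$ at time $\theta_i+s$.

**Proof:** We may assume that $s$ lies in a period $j\ge j_0$. The clock of any $l\in G$ is within $\Delta$ of $s$.

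We first check that the count of $l$ is at least $P_j$. This is clear if $j=j_0$, or if $l$ is in period $j$ or $j+1$. If $l$ is in period $j-1$, there are two cases. When epoch $j-1$ is unsuccessful, $P_j=P_{j-1}$. When it is successful, $l$ trusts it and, by (9), has reached all its ticks.

It remains to consider $k=P_j+h$ with $h\ge1$. Then $i$ trusts epoch $j$, and by (9) every $l$ is in period $j$ or $j+1$. It suffices that epoch $j$ be successful and that every $l$ have reached at least $h-1$ of its ticks.

By Lemma 9(a), the first condition fails with conditional probability at most $2\kappa Hr$. If $s\ge(j+1)^2$, the second condition is certain by (9). Otherwise it has conditional probability at least $p+2\kappa Hr$, by (8) and Lemma 9(b). In either case both conditions hold with conditional probability at least $p$. ∎

**Proof of Theorem 4(b):** Let $\chi_0$ be the fact "$A$ holds and the time is at least $t_0$". It implies $\varphi$. For $k\ge1$, let $\chi_k$ be "$A$ holds and every member of $G$ has count at least $k$".

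A processor with a positive count knows $\xi$ and knows that $t_0$ has passed. Together with Lemma 10, this shows the following for each $k\ge1$ and each rational $s$. Almost surely, if $A$ holds and $i$ has count at least $k$ at $s$, then its credence in $\chi_{k-1}$ is at least $p$.

Counts are right-continuous step functions and these credences are right-continuous. So the same statement holds for all $s$ simultaneously. Thus $\chi_k$ implies $E_p\chi_{k-1}$, and by induction it implies $E_p^k\varphi$.

Let $J$ be the period containing $t-\Delta$. At time $t$ all counts are at least $P_J$, so $\operatorname{depth}(t)\ge P_J$ on $A$. Since $J\sim\sqrt t$ and $K_j\sim2j^2/d$,
$$\sum_{j_0\le j<J}K_j\sim\frac2{3d}\,t^{3/2}.$$
By (7) and Markov's inequality, the unsuccessful epochs contribute more than an $\epsilon$ fraction of this sum with probability at most $2\kappa Hr/\epsilon+o(1)$. Hence
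$$\limsup_{t\to\infty}\Pr\big(A\text{ and }\operatorname{depth}(t)<ct^{3/2}\big)\le2\kappa Hr/\epsilon .$$
The left side does not depend on $\kappa$, so it is zero. ∎

## 8 Conclusions

Temporal imprecision rules out new common knowledge. In the systems studied here it also fixes the speed at which common knowledge can be approached. For $1/m<p<1$, a level of belief gained at time $t$ costs about $t^{-1/2}$ time units on average. This is the accuracy to which the clocks can be compared by then.

Two questions remain open. We have not decided whether $\lambda^-=\lambda^+$ for groups that are not equidistant when $1/m<p\le p_0$. In that range we determine the order of growth but not the constant. We have also not treated delays of infinite Fisher information, such as uniform delays, for which clocks can be compared more accurately.

## Appendix A

In this appendix we prove Lemma 2. We use the following form of the Bernstein–von Mises theorem [vdV98, Theorem 10.1]. Consider $N$ independent observations from a parametric family, and assume that:

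- the family is differentiable in quadratic mean at $\eta_0$, with nonsingular Fisher information;
- for each $\epsilon>0$, there are uniformly consistent tests of $\eta_0$ against $\|\eta-\eta_0\|\ge\epsilon$;
- near $\eta_0$ the prior has a density, which is continuous and positive at $\eta_0$.

Then the posterior law of $\sqrt N(\eta-\eta_0)$ approaches a normal law in total variation, in probability under $\eta_0$. This normal law has a data-dependent mean, and its covariance is the inverse of the Fisher information.

Take $\eta_i=\theta_i-\theta_1$. Given $\eta$, the vectors $(Y_{\ell,h})_\ell$ for $h=1,2,\dots$ are independent, with density
$$\prod_{\ell=(a,b)}f_\ell(y_\ell-\eta_a+\eta_b).$$
Each $\sqrt{f_\ell}$ is absolutely continuous with square-integrable derivative, so its translates are differentiable in $L^2$. The family is therefore differentiable in quadratic mean. Its information form is $Q$, which is nonsingular on $\{x_1=0\}$ because the network is connected.

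The observations are bounded. Their sample means thus estimate every $\eta_a-\eta_b$, and hence $\eta$, uniformly consistently. This supplies the tests. The prior density of $(\eta_2,\dots,\eta_n)$ is $\Delta^{-n}(\Delta-\max_i\eta_i+\min_i\eta_i)_+$. It is continuous, and it is positive almost surely. The initial states are independent of $\eta$ and the observations, so they do not change the posterior.

For each rational vector $y$ with $y_1=0$, consider the total variation distance between the law of $X$ and the conditional law of $\sqrt N(\eta-y)$ given $\mathcal G_N$. Let $\hat\theta^N$ be the first $y$, in a fixed enumeration, whose distance is within $1/N$ of the infimum. Let $\varepsilon_N$ be that distance.

Translates of a normal law are continuous in total variation. The theorem therefore gives $\varepsilon_N\to0$ in probability under almost every $\eta_0$. Bounded convergence gives $\mathbb E\varepsilon_N\to0$. ∎

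## Appendix B

In this appendix we prove Proposition 3. All indices range over $G$.

**Part (a).** Almost surely exactly one $i$ maximizes $X_i+x_i$. Each difference $X_j-X_i$ with $j\ne i$ has a bounded density. Hence $\sum_ig_i(x,d)\le1+O(d)$, uniformly in $x$. Taking $\mu$ uniform gives $\bar\pi(d)\le1/m+O(d)$, which proves the first claim.

For the second, consider $\Psi(x)=\mathbb E\max_j(X_j+x_j)$ on the hyperplane $\sum_jx_j=0$. Since $\Psi(x)\ge\max_jx_j$, it has a minimum there. At the minimum its partial derivatives $g_i(x,0)$ are all equal, so each is $1/m$. Thus $\pi(0)\ge1/m$.

**Part (b).** Choose $i,j$ with $R_{ij}=\sigma^2$. Then
$$g_i(x,d)+g_j(x,d)\le1+\Pr\big(|X_i+x_i-X_j-x_j|\le d\big)\le2\Phi(d/\sigma).$$
Consequently
$$\bar\pi(d)\le\Phi(d/\sigma),\tag{10}$$
which gives $\lambda^-\ge\sigma\Phi^{-1}(p)$.

We next use Gaussian concentration [BLM13, Theorem 5.6]. A $\sigma$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sigma u$ or more with probability at most $e^{-u^2/2}$. The same bound holds for deviations below the mean. This applies to $\max_j(X_j+x_j)-X_i$, whose mean is $\Psi(x)$. Taking $x=0$ gives the bound on $\lambda^+$.

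For the remaining bound, let $J$ be the index maximizing $X_j$, and let $\mu$ be its law. Fix $x$, a number $u>\sqrt{2\ln(3/p)}$ and an index $o$. Put
$$S=\{i:\ x_i>\Psi(x)-W+2\sigma u\}.$$
If $J\in S$, then
$$\Big(\max_j(X_j+x_j)-X_o-\Psi(x)\Big)-\Big(\max_jX_j-X_o-W\Big)>2\sigma u .$$
Concentration thus gives $\mu(S)\le2e^{-u^2/2}$.

Now let $i\notin S$ and $d\le W-3\sigma u$. The event defining $g_i(x,d)$ implies $\max_j(X_j+x_j)-X_i\le\Psi(x)-\sigma u$, so $g_i(x,d)\le e^{-u^2/2}$. Hence $\bar\pi(d)\le3e^{-u^2/2}<p$. Letting $u$ decrease to $\sqrt{2\ln(3/p)}$ proves the bound.

**Part (c).** The constant here is the one in Gupta's subset selection procedure [Gup65]. We give a direct proof of the extremal property that we need.

The differences $X_i-X_j$ have the same joint law as the differences of independent normal variables $Z_i$ of mean 0 and variance $R/2$. Let $\rho_i$ be the density of $Z+de_i$, where $e_i$ is the $i$th unit vector. Then $g_i(x,d)$ is the integral of $\rho_i$ over the set of $y$ for which $i$ maximizes $y_i+x_i$.

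These sets partition $\mathbb R^G$ up to null sets. Therefore $\sum_ig_i(x,d)\le\int\max_i\rho_i$. Equality holds at $x=0$, since $\rho_i(y)$ is largest when $y_i$ is largest. At $x=0$ all the $g_i$ are equal. Thus
$$\pi(d)=\bar\pi(d)=\int\Phi\big(u+d\sqrt{2/R}\big)^{m-1}d\Phi(u).$$
For $m=2$ this equals $\Phi(d/\sqrt R)$.

**Part (d).** We show that $\bar\pi(d)=\pi(d)$ for all $d$ beyond some $d_0$. By (10), we may then take $p_0=\Phi(d_0/\sigma)$. Below, $d$ is large, constants in $O(\cdot)$ depend only on the law of $X$ on $G$, and we write $g_i(x)$ for $g_i(x,d)$.

Ehrhard's inequality [Ehr83] states that, for a Gaussian measure $\gamma$, convex sets $U,V$ and $0\le\alpha\le1$,
$$\Phi^{-1}\big(\gamma(\alpha U+(1-\alpha)V)\big)\ge\alpha\,\Phi^{-1}(\gamma(U))+(1-\alpha)\,\Phi^{-1}(\gamma(V)).$$
The events defining $g_i(x)$ are translates of a fixed convex set. So each $z_i(x)=\Phi^{-1}(g_i(x))$ is concave.

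Put $v=\Phi^{-1}(\pi(d))$. The set of vectors lying coordinatewise below some $z(x)$ is convex, and it misses the open orthant $(v,\infty)^G$. Separating the two sets gives a probability vector $\nu$ with
$$\sum_i\nu_iz_i(x)\le v\quad\text{for all }x.\tag{11}$$
We have $g_i(0)\ge1-me^{-d^2/(2\sigma^2)}$. Together with (10), this gives $d/(2\sigma)\le v\le d/\sigma$ for large $d$.

*Step 1: no $\nu_i$ is too small.* Let $x^*$ attain $\pi(d)$. All $g_i(x^*)$ are at least $1/2$, so the coordinates of $x^*$ differ by at most $d$.

Fix $i$ and let $y=x^*-e_i$. In the coordinates $(X_j-X_l)_{j\ne l}$, the event defining $g_l$ is an orthant whose corner is at distance $O(d)$ from the origin. For $l\ne i$, passing from $x^*$ to $y$ adds to it a region containing a unit cube at distance $O(d)$. Such a cube has probability at least $e^{-O(d^2)}$. Since $(\Phi^{-1})'\ge1$, we get
$$z_l(y)\ge v+e^{-O(d^2)}\qquad(l\ne i).$$
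The event defining $g_i(y)$ also contains such a cube, so $z_i(y)\ge-O(d)$. Substituting $y$ in (11) gives $(1-\nu_i)e^{-O(d^2)}\le\nu_i\,O(d)$. Hence $\nu_i\ge e^{-O(d^2)}$.

*Step 2: a linear bound on $\Phi$.* Put $\zeta=\min_i\nu_i/(4m)$. By Step 1, $\Phi^{-1}(\zeta)\ge-O(d)$. Let $F$ be the tangent line to $\Phi$ at $v$. By concavity, $F\ge\Phi$ on $[0,\infty)$. On $[\Phi^{-1}(\zeta),0]$ we have, for large $d$,
$$F\ge\Phi(v)-\Phi'(v)\,O(d)\ge\tfrac34\ge\Phi+\tfrac14 .$$
Suppose that all $g_i(y)$ are at least $\zeta$. Then (11) gives
$$\sum_i\nu_ig_i(y)\le\sum_i\nu_iF(z_i(y))\le F(v)=\pi(d).\tag{12}$$
If in addition some $g_i(y)$ equals $\zeta$, the bound improves to $\pi(d)-\nu_i/4\le\pi(d)-m\zeta$.

*Step 3: arbitrary $x$.* Consider the vectors $y\ge x$ with $g_i(y)\ge\zeta$ for all $i$. They form a closed set, which contains the constant vector with entries $\max_jx_j$. Choose $y$ in this set with the least coordinate sum. If $y=x$, then (12) applies to $x$.

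Otherwise, call $i$ *raised* if $y_i>x_i$. Every raised $i$ has $g_i(y)=\zeta$, for otherwise we could lower $y_i$ slightly, which only increases the other $g_l$. The maximum of $X+y$ is therefore attained at a raised index with probability at most $m\zeta$.

Outside that event, $X+y$ and $X+x$ have the same maximum. Hence $g_l(x)\le g_l(y)+m\zeta$ for every $l$. The improved form of (12) now gives $\sum_l\nu_lg_l(x)\le\pi(d)$.

This inequality thus holds for every $x$, so $\bar\pi(d)\le\pi(d)$. ∎
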